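# Learn or Earn Without Repetition: Bounded and Minimax-Optimal Nash-Value Regret for Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Known polylogarithmic bounds on Nash-value regret in mixed matrix games concern one matrix played many times. We let an adversary present a different zero-sum game in every round, with payoffs given by an unknown member of an arbitrary finite class $\mathcal F$. For a single player, no gap-dependent bound of order $\log|\mathcal F|$ is possible in this generality. We show that such a bound does hold when equilibrium play requires full mixing. With $d$ rows, smallest equilibrium row probability $\rho$ and column-deletion gap $\Delta$, the minimax regret is

$$\Theta\Big(\frac{d+\rho^{-1/2}}{\Delta}\,\log|\mathcal F|\Big).$$

The upper bound involves no horizon, eluder dimension or number of columns. One algorithm attains it without knowing $\rho$ or $\Delta$, and also has $O(\sqrt{dT\log|\mathcal F|})$ regret on all games. The lower bound matches up to a universal constant for large classes and horizons. In Markov games with such stage games, realizability of the minimax $Q$-function alone gives regret independent of the numbers of states and episodes. The constant there is exponential in the episode length, which we show is unavoidable.

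## 1 Introduction

A defender who randomizes among $d$ actions seldom faces the same situation twice. In each round she sees a context, which determines a payoff matrix that she does not know. The attacker knows the matrix and sees her mixed strategy before responding. She then learns the response and one noisy payoff. How far must her total payoff fall below the sum of the game values?

When the matrix never changes, the shortfall can be polylogarithmic in the horizon. Anonymous (2027) proves this for square games with a unique, fully mixed equilibrium. The central quantity in that paper is the *deletion gap*, the least increase in value caused by removing a column. An opponent who plays a column reveals it, and one who avoids it concedes the gap.

That argument needs repetition, because it counts visits to entries and waits for confidence intervals to shrink. With a general model class, the intervals at the current context may never shrink. The obstacle is real for contextual bandits: even with a constant gap, some classes force regret polynomial in $|\mathcal F|$ (Foster & Rakhlin, 2020).

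We show that the deletion gap removes this obstacle. Suppose one plausible model has a deletion gap and regards the opponent's play as nearly optimal. Then any other model with a different maximin strategy must either disagree about payoffs that are being sampled, or predict a surplus for the learner. This gives a learn-or-earn inequality within a single round.

There are three results.

1. *Bounded regret for every finite class.* An algorithm with no knowledge of the instance parameters has regret $O((d+\rho^{-1/2})\Delta^{-1}\log(|\mathcal F|/\delta))$ at all horizons. It allows rectangular games, unused columns and multiple minimax strategies.
2. *A matching lower bound.* The dependence on $d$, $\rho$, $\Delta$ and $|\mathcal F|$ is optimal. For fixed $d$, the worst-case dependence on the deletion gap alone is $\Delta^{-3/2}$.
3. *Markov games.* Bounded regret persists under $Q^\star$-realizability, with no completeness, coverage or rank assumption.

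## 2 Related Work

**Nash-value regret in a fixed game.** O'Donoghue et al. (2021) obtain square-root regret. Maiti et al. (2026) exploit imbalance in the opponent's play to get polylogarithmic regret, for $2\times2$ games under bandit feedback. Ito et al. (2026) treat the pure maximin benchmark. Anonymous (2027) obtains $O(\log T\log\log T)$ for square fully mixed games. The most general result is the $O(\log^2T)$ bound of Y. Zhang (2026) for every fixed matrix. We borrow the deletion gap from Anonymous (2027), along with the idea of a ledger in which surplus at one scale pays for the next.

**Function approximation.** For contextual bandits with adversarial contexts, a form of eluder dimension is necessary for logarithmic gap-dependent regret (Foster et al., 2021b). Xiang et al. (2026) study policy optimization and inference in linear contextual matrix games. In Markov games, Jin et al. (2022) and Huang et al. (2022) obtain square-root rates under completeness and eluder-type conditions. For one player, $Q^\star$-realizability with a gap admits exponential lower bounds (Wang et al., 2021). We know of no earlier horizon-independent Nash-value bound of order $\log|\mathcal F|$ for arbitrary classes.

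**Techniques.** Our weights add a value term to a squared loss, as in feel-good Thompson sampling (T. Zhang, 2022). Choosing actions through a one-round minimax problem follows Lattimore & György (2021) and Foster et al. (2021a). The square-root part of Lemma 3 is the information-ratio argument of Russo & Van Roy (2016). The reduction to Bayesian regret in Appendix E follows Bubeck et al. (2015). One of our lower bounds uses a two-level hypothesis class in the spirit of Ito (2024).

## 3 Setting

**Interaction and feedback.** There are $d\ge2$ rows and $n$ columns. In round $t$ the environment chooses a context $c_t$ and a matrix $A_t\in[0,1]^{d\times n}$, possibly depending on the whole past. The learner sees $c_t$ and announces a row distribution $p_t$. The opponent, who knows $A_t$ and $p_t$, chooses a column $j_t$. The learner draws $i_t\sim p_t$ and observes $j_t$ and a payoff $Y_t\in[0,1]$ with conditional mean $(A_t)_{i_tj_t}$.

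The learner is given a finite class $\mathcal F$ of maps from contexts to $[0,1]^{d\times n}$.

**Assumption 1 (Realizability).** *Some fixed $f^\star\in\mathcal F$ satisfies $\sum_t\|A_t-f^\star(c_t)\|_{\max}\le1$.*

The main case is $A_t=f^\star(c_t)$. The unit of slack lets us discretize infinite classes.

**Performance measure.** For a nonempty column set $S$, let $v_S(B)=\max_p\min_{j\in S}p^\top B_{:j}$, and let $v(B)=v_{[n]}(B)$. The Nash-value regret is

$$R_T=\sum_{t=1}^T\big\{v(A_t)-p_t^\top (A_t)_{:j_t}\big\}.$$

**Instance class.** Call $B$ *regular* if it has a maximin strategy $x$ of full support and $v_S(B)>v(B)$ whenever $|S|<d$. Lemma 1 shows that $x$ is then unique. Define

$$\rho(B)=\min_ix_i,\qquad \Delta(B)=\min\{v_S(B)-v(B):v_S(B)>v(B)\},\qquad K(B)=\frac{d+\rho(B)^{-1/2}}{\Delta(B)}.$$

Put $K(B)=\infty$ if $B$ is not regular.

For $n=d$, the regular games are exactly those of Anonymous (2027), and $\Delta(B)$ is that paper's $\Delta_{\rm del}$. For $n>d$, the opponent's equilibrium support may be unknown, nonunique and different at each context. Members of $\mathcal F$ other than $f^\star$ are unrestricted.

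## 4 Method

The algorithm, Paired Model Weighting (PMW), gives each model a score. The score rises with the regret that the learner would have suffered if the model were true, and falls with the model's prediction error. The learner plays so that a potential built from these scores does not grow.

### 4.1 Scoring models

Let $M_t$ be the average of the matrices $f(c_t)$ under weights proportional to $\exp\{-\frac12\sum_{s<t}(f(c_s)_{i_sj_s}-Y_s)^2\}$. This predictor is never reset. With $M=M_t$, define the regret and the error of a candidate game $B$:

$$r_B(p,j)=v(B)-p^\top B_{:j},\qquad \eta_B(p,j)=\sum_ip_i(B_{ij}-M_{ij})^2.$$

For a distribution $\pi$ over games and a rate $\lambda>0$, put

$$\Phi^\pi_j(p)=\mathbb E_{B\sim\pi}\exp\{\lambda r_B(p,j)-\eta_B(p,j)/4\}.\tag{1}$$

The exponent is affine in $p$, so $\Phi_j^\pi$ is convex.

A distribution over models induces one over games through $B=f(c_t)$. To *play a round with $\pi$* is to announce a minimizer $p_t$ of $\max_j\Phi^\pi_j$ and then update every score:

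$$L(f)\leftarrow L(f)+\lambda r_{f(c_t)}(p_t,j_t)-\eta_{f(c_t)}(p_t,j_t)/4.$$

For $\mathcal G\subseteq\mathcal F$, write $Z_{\mathcal G}=\sum_{f\in\mathcal G}e^{L(f)}$ and $\pi_{\mathcal G}(f)=e^{L(f)}\mathbf 1\{f\in\mathcal G\}/Z_{\mathcal G}$.

### 4.2 Pairing two distributions

The main step, Lemma 3, shows that $\min_p\max_j\Phi_j^\pi(p)\le1$ for $\lambda$ of order $1/K$. It needs only *half* of the mass of $\pi$ to lie on games with $K(B)\le K$.

PMW therefore mixes weights on the models that meet a guessed bound $K$ with weights on all models. The second component protects the true model even when the guess is wrong. The guess is doubled once every model that meets it has a low score. If the guess was correct, this can happen only after the learner has earned enough to pay for the next one.

### 4.3 Complete algorithm

**Algorithm 1 (PMW).** The inputs are $\mathcal F$ and $\delta\in(0,1)$. Put $\ell=\log(3|\mathcal F|/\delta)$. For levels $k=0,1,\dots$, set $K_k=2^kd$ and $\lambda=\lambda_k=1/(1000K_k)$, and run two phases.

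1. *Prelude.* Set $L\equiv0$. Play $\lceil\ell/(d\lambda^2)\rceil$ rounds with $\pi_{\mathcal F}$.
2. *Main phase.* Set $L\equiv0$ and $\mathcal R=\mathcal F$. On each new context $c_t$:
   - Remove from $\mathcal R$ every $f$ with $K(f(c_t))>K_k$.
   - If no $f\in\mathcal R$ has $L(f)\ge-50\ell$, pass this round to level $k+1$.
   - Otherwise play the round with $\frac12(\pi_{\mathcal R}+\pi_{\mathcal F})$.

### 4.4 Theoretical results and scope

Throughout, $C$ and $c$ denote positive universal constants.

**Theorem 1 (Bounded regret for every class).** *Let $K_T^\star=\max_{t\le T}K(f^\star(c_t))$. Under Assumption 1, with probability at least $1-\delta$, PMW satisfies, simultaneously for all $T$,*

$$R_T\le C\min\Big\{K_T^\star\log\frac{3|\mathcal F|}{\delta},\ \sqrt{dT\log\frac{3|\mathcal F|}{\delta}}\Big\}.$$

*If a bound $K\ge\sup_TK_T^\star$ is known, a single main phase with $K$ in place of $K_k$ and no stopping test gives $\mathbb ER_T\le CK\log(3|\mathcal F|)$ for all $T$.*

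**Theorem 2 (Matching lower bound).** *Let $d\ge2$, $0<\rho\le1/(16d)$, $0<\Delta\le\rho/16$, and let $N\ge\Delta^{-8}$ be an integer. There is a class with $N\le|\mathcal F|\le dN$ whose games are all regular and $d\times d$, with $\rho(B)\ge\rho$ and $\Delta(B)\ge\Delta$, such that the following holds for all sufficiently large $T$. For every learner, some exactly realizable environment and opponent force*

$$\mathbb ER_T\ge c\,\frac{d+\rho^{-1/2}}{\Delta}\log|\mathcal F|.$$

Every regular game has $\Delta(B)\le\rho(B)\le1/d$, so Theorem 2 covers the whole range of $\rho$ and $\Delta$ up to constants. If only the deletion gap is constrained, taking $\rho=16\Delta$ shows that the minimax order for small $\Delta$ is $(d/\Delta+\Delta^{-3/2})\log|\mathcal F|$. The saddle condition number and the opponent's smallest probability, which both enter the bound of Anonymous (2027), are not needed.

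Mixing cannot be replaced by an ordinary action gap. The case $n=1$ is a contextual bandit, where the lower bound of Foster & Rakhlin (2020) applies.

**Corollary 1 (Parametric classes).** *Let $A_t=f_{\theta^\star}(c_t)$, where $\theta^\star\in[0,1]^b$ and $\|f_\theta(c)-f_{\theta'}(c)\|_{\max}\le\beta\|\theta-\theta'\|_\infty$ for some $\beta\ge1$. Given $T\ge2$, a learner achieves, with probability at least $1-\delta$,*

$$R_T\le C\sup_cK(f_{\theta^\star}(c))\,\{b\log(\beta T)+\log(1/\delta)\}.$$

No linearity is required. A single unknown matrix is the case $b=dn$, which gives $O(\log T)$ regret on the class of Anonymous (2027).

**Markov games.** An episode starts at a state chosen by the opponent and lasts $H$ steps in a finite layered state space. Each step has the timing of Section 3 and is followed by an observed transition from an unknown kernel. The episode ends in an observed outcome $G\in\{0,1\}$. Let $V^\star=G$ at the end, and define

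$$Q^\star(s)_{ij}=\mathbb E[V^\star(s')\mid s,i,j],\qquad V^\star(s)=v(Q^\star(s)).$$

The regret over $T$ episodes is $R_T=\sum_t\{V^\star(s^t_1)-G_t\}$.

**Theorem 3 (Realizability suffices in Markov games).** *Fix $T$, $\Delta>0$ and a finite class $\mathcal F$ of maps from states to matrices. There is a learner with the following guarantee. Whenever $Q^\star\in\mathcal F$ and every $Q^\star(s)$ is regular with $\Delta(Q^\star(s))\ge\Delta$, its regret against every opponent satisfies*

$$\mathbb ER_T\le(C/\Delta^4)^H\log|\mathcal F|.$$

**Proposition 1 (Exponential dependence is necessary).** *There is such a problem with $d=n=2$, $\Delta=1/(8H)$ and $|\mathcal F|\le2^H$ on which every learner has worst-case expected regret at least $T/64$ at $T=\lfloor e^{H/128}/16\rfloor$.*

## 5 Conclusion

The deletion gap gives fast rates even when no game is played twice. It yields a bound of order $\log|\mathcal F|$ for every finite model class, which an action gap cannot do for a single player. We determined the optimal coefficient up to a universal factor and extended bounded regret to Markov games.

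**Limitations.** PMW enumerates $\mathcal F$, so the results are statistical. The fast rate needs a fully mixed maximin strategy and does not cover every fixed game treated by Y. Zhang (2026). Theorem 2 is a worst case over classes and does not identify the best constant for one fixed matrix. The learner in Theorem 3 is nonconstructive and knows $\Delta$.

# Appendix

## A The geometry of the deletion gap

Write $\chi^2(p\|x)=\sum_i(p_i-x_i)^2/x_i$, with $0/0=0$. For every game $B$ fix a maximin strategy $x_B$, chosen with full support when $B$ is regular. For a column distribution $q$, define its exploitability and slack:

$$\operatorname{ex}(B,q)=\max_i(Bq)_i-v(B),\qquad \operatorname{sl}(B,q)=\sum_jq_j\{x_B^\top B_{:j}-v(B)\}.$$

Both are nonnegative, and each term in braces lies in $[0,1]$.

**Lemma 1 (Consequences of regularity).** *Let $B$ be regular, with $x=x_B$, $v=v(B)$ and $\Delta=\Delta(B)$.*

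*(a) If $\operatorname{ex}(B,q)<\Delta/2$, then $y\le2q$ coordinatewise for some minimax strategy $y$.*

*(b) For every minimax $y$ and every row distribution $p$, some column distribution $q'$ satisfies*

$$\chi^2(q'\|y)\le\chi^2(p\|x),\qquad p^\top Bq'=v-\Delta\,\chi^2(p\|x).$$

*(c) The maximin strategy is unique, and $\Delta\le\rho(B)\le1/d$.*

*Proof.* Since $x$ has full support, every minimax $y$ satisfies $By=v\mathbf 1$.

(a) Let $\theta$ be the largest number such that $q\ge\theta y$ for some minimax $y$. If $\theta<1$, write $q=\theta y+(1-\theta)\tilde q$. By maximality and convexity of the minimax set, the support $S$ of $\tilde q$ contains the support of no minimax strategy. Hence $v_S(B)>v$, and so $v_S(B)\ge v+\Delta$. It follows that $\operatorname{ex}(B,q)\ge(1-\theta)\Delta$. Thus $\theta>1/2$.

(b) We construct column distributions $q^1,\dots,q^d$ with

$$\sum_ix_iq^i=y,\qquad Bq^i=(v+\Delta)\mathbf 1-\frac{\Delta}{x_i}e_i.\tag{2}$$

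By averaging, it suffices to treat an extreme minimax strategy $y$. Let $S$ be its support. Then $v_S(B)=v$, so $|S|\ge d$. Complementary slackness gives $x^\top B_{:j}=v$ for $j\in S$.

The affine map $q\mapsto Bq-v\mathbf 1$ therefore sends $\{q\in\mathbb R^S:\mathbf 1^\top q=1\}$ into $x^\perp$. It is injective, since otherwise $y$ could be moved in two opposite directions within the minimax set. Comparing dimensions shows that $|S|=d$ and that the map is bijective.

Let $q^i$ be the preimage of $\Delta(\mathbf 1-e_i/x_i)\in x^\perp$. Injectivity gives $\sum_ix_iq^i=y$. Suppose $q^i$ had a negative coordinate. Then for some $t\in(0,1)$, the vector $(1-t)y+tq^i$ would be a distribution on fewer than $d$ columns. It would hold every row to at most $v+t\Delta$, contradicting regularity and the definition of $\Delta$. This proves (2).

Now take $q'=\sum_ip_iq^i$. By (2),

$$p^\top Bq'=v+\Delta-\Delta\sum_ip_i^2/x_i=v-\Delta\chi^2(p\|x).$$

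The kernel $i\mapsto q^i$ sends $p$ to $q'$ and $x$ to $y$, so data processing gives the divergence bound.

(c) By (b), every $p\ne x$ can be held strictly below $v$. By (2), two coordinates of $Bq^i\in[0,1]^d$ differ by $\Delta/x_i$, so $x_i\ge\Delta$. ∎

**Lemma 2 (One regular game constrains all others).** *Let $B_0$ be regular, with $\Delta=\Delta(B_0)$, and suppose $\operatorname{ex}(B_0,q)<\Delta/2$. Then every game $B$, regular or not, satisfies*

$$\chi^2(x_B\|x_{B_0})\le\frac2{\Delta^2}\sum_{i,j}x_{B,i}\,q_j\,(B-B_0)_{ij}^2+\frac4\Delta\operatorname{sl}(B,q).$$

*Proof.* Write $\chi^2$ for the left side. Apply Lemma 1 to $B_0$ with $p=x_B$, obtaining $y\le2q$ and $q'$. Then

$$\Delta\chi^2=x_B^\top B_0(y-q')=x_B^\top(B_0-B)(y-q')+x_B^\top B(y-q').$$

Put $E=\sum_{i,j}x_{B,i}q_j(B-B_0)_{ij}^2$. By Cauchy–Schwarz, Jensen's inequality and $y\le 2q$, the first term is at most

$$\sqrt{2E\,\chi^2(q'\|y)}\le\Delta\chi^2/2+E/\Delta.$$

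Since $x_B^\top Bq'\ge v(B)$, the second is at most $\operatorname{sl}(B,y)\le2\operatorname{sl}(B,q)$. Rearranging proves the claim. ∎

## B The one-round learn-or-earn inequality

**Lemma 3.** *Let $\pi$ be a finitely supported distribution on $[0,1]^{d\times n}$, let $M\in[0,1]^{d\times n}$, and let $\lambda=1/(1000K)$ with $K\ge d$. Then*

$$\min_p\max_j\Phi_j^\pi(p)\le1+3d\lambda^2.$$

*If $\pi\{K(B)\le K\}\ge1/2$, the left side is at most $1$.*

*Proof.* By convexity and the minimax theorem, it suffices to bound $\min_p\sum_jq_j\Phi_j^\pi(p)$ for each column distribution $q$. Fix $q$. Expectations below are over independent $B\sim\pi$ and $j\sim q$. Write $r=r_B(p,j)$ and $\bar\eta=\mathbb E\eta_B(p,j)$. Using $e^z\le1+z+z^2$ for $z\le1$, and $0\le\eta_B\le1$, we get

$$\sum_jq_j\Phi_j^\pi(p)-1\le\Psi:=\lambda\mathbb Er+2\lambda^2\mathbb Er^2-\bar\eta/8.$$

We will assign a row distribution $b_B$ to each $B$ and take $p=\mathbb Eb_B$. For any such choice, Cauchy–Schwarz gives

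$$\mathbb E(b_B-p)^\top Bq=\mathbb E(b_B-p)^\top(B-M)q\le\sqrt{\bar\eta\;\mathbb E\chi^2(b_B\|p)}.\tag{3}$$

*The earning case.* Let $b_B$ be a pure best response to $q$ in $B$. Then $\mathbb E\chi^2(b_B\|p)\le d$, so (3) gives $\mathbb Er\le\sqrt{d\bar\eta}-\mathbb E\operatorname{ex}(B,q)$. Since $\lambda\sqrt{d\bar\eta}\le\bar\eta/8+2d\lambda^2$ and $r^2\le1$,

$$\Psi\le3d\lambda^2-\lambda\,\mathbb E\operatorname{ex}(B,q).$$

This proves the first claim.

Now assume the hypothesis of the second claim, and let

$$\mathcal G=\{B:K(B)\le K,\ \operatorname{ex}(B,q)<\Delta(B)/2\}.$$

If $\pi(\mathcal G)<1/4$, then games of total mass at least $1/4$ have $\operatorname{ex}(B,q)\ge\Delta(B)/2\ge d/(2K)$. So $\mathbb E\operatorname{ex}(B,q)\ge d/(8K)\ge3d\lambda$, and $\Psi\le0$.

*The learning case.* Suppose $\pi(\mathcal G)\ge1/4$. Take $b_B=x_B$ instead, and put

$$X=\mathbb E\chi^2(x_B\|p)=\sum_i\frac{\operatorname{Var}(x_{B,i})}{p_i},\qquad \sigma=\mathbb E\operatorname{sl}(B,q).$$

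Let $\rho_*$ be a median of $\rho(B)$ conditional on $\mathcal G$. The games in $\mathcal G$ with $\rho(B)\ge\rho_*$ have mass at least $1/8$, so $p_i\ge\rho_*/8$ for every $i$. The set $\mathcal G'=\{B\in\mathcal G:\rho(B)\le\rho_*\}$ also has mass at least $1/8$.

For $B_0\in\mathcal G'$ and any $B$, we have $x_{B,i}\le1\le8p_i/\rho(B_0)$. Also $\rho(B_0)\Delta(B_0)^2\ge K^{-2}$ and $\Delta(B_0)\ge2/K$. Lemma 2 therefore gives

$$\chi^2(x_B\|x_{B_0})\le16K^2\sum_{i,j}p_iq_j(B-B_0)^2_{ij}+2K\operatorname{sl}(B,q).$$

Draw $B_0\sim\pi$ independently of $B$, multiply by $\mathbf 1\{B_0\in\mathcal G'\}$, and take expectations. Since $\mathbb E(B-B_0)_{ij}^2\le2\mathbb E(B-M)^2_{ij}$, the right side is at most $32K^2\bar\eta+2K\sigma$. The left side is at least

$$\sum_i\operatorname{Var}(x_{B,i})\;\mathbb E\frac{\mathbf 1\{B_0\in\mathcal G'\}}{x_{B_0,i}}\ge\sum_i\operatorname{Var}(x_{B,i})\frac{\pi(\mathcal G')^2}{p_i}\ge\frac X{64},$$

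where the first displayed inequality is Cauchy–Schwarz. Hence

$$X\le2048K^2\bar\eta+128K\sigma.\tag{4}$$

Write $r=(x_B-p)^\top B_{:j}-\{x_B^\top B_{:j}-v(B)\}$. By (3), $\mathbb Er\le\sqrt{X\bar\eta}-\sigma$. The first term of $r$ has absolute value at most $\frac12\|x_B-p\|_1\le\frac12\sqrt{\chi^2(x_B\|p)}$. Thus $\mathbb Er^2\le X/2+2\sigma$. Using $\lambda\sqrt{X\bar\eta}\le4\lambda^2X+\bar\eta/16$ and then (4),

$$\Psi\le5\lambda^2X-\frac{\bar\eta}{16}-\lambda(1-4\lambda)\sigma\le\Big(0.011-\frac1{16}\Big)\bar\eta+\lambda(0.64+4\lambda-1)\sigma\le0.\qquad∎$$

## C Proof of Theorem 1 and Corollary 1

Write $r_t$ and $\eta_t$ for $r_B(p_t,j_t)$ and $\eta_B(p_t,j_t)$ at $B=f^\star(c_t)$. Assumption 1 gives $R_T\le\sum_{t\le T}r_t+2$.

**Lemma 4 (Total prediction error).** *With probability at least $1-\delta$, $\sum_{t\ge1}\eta_t\le16\ell$.*

*Proof.* Squared loss on $[0,1]$ is $\frac12$-exp-concave. The cumulative loss of $M_t$ therefore exceeds that of $f^\star$ by at most $2\log|\mathcal F|$ on every prefix (Cesa-Bianchi & Lugosi, 2006, Section 3.3). Put $z_t=(M_t-f^\star(c_t))_{i_tj_t}$ and $\xi_t=Y_t-(A_t)_{i_tj_t}$. Expanding the squares and using Assumption 1 gives

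$$\sum_tz_t^2\le2\log|\mathcal F|+2\sum_tz_t\xi_t+2.$$

By Hoeffding's lemma, $\exp\sum_t(2z_t\xi_t-z_t^2/2)$ is a supermartingale. So is $\exp\sum_t(\eta_t/2-z_t^2)$, because $\eta_t$ is the conditional mean of $z_t^2$ before $i_t$ is drawn, and $e^{-u}\le1-u/2$ on $[0,1]$.

By Ville's inequality, with probability at least $1-\delta$ neither process ever exceeds $2/\delta$. On that event $\sum z_t^2\le4\log|\mathcal F|+2\log(2/\delta)+4$, and

$$\sum_t\eta_t\le8\log|\mathcal F|+6\log(2/\delta)+8\le16\ell.\qquad∎$$

*Proof of Theorem 1.* Work on the event of Lemma 4, fix $T$, and consider only rounds up to $T$. Put $u_k=\ell/\lambda_k$, so $u_{k+1}=2u_k$. On any prefix of any phase at level $k$, the score update gives

$$\sum r_t\le L(f^\star)/\lambda_k+4u_k.\tag{5}$$

We call the left side the cost of the prefix.

*Preludes.* By Lemma 3, each round multiplies $Z_{\mathcal F}$ by at most $1+3d\lambda_k^2$. Thus $L(f^\star)\le\log|\mathcal F|+3\ell+3d\lambda_k^2\le5\ell$. Every prefix costs at most $9u_k$.

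*Main phases.* Removing models cannot increase $Z_{\mathcal R}Z_{\mathcal F}$. Playing a round multiplies this product by

$$\Phi_{j_t}^{\pi_{\mathcal R}}(p_t)\,\Phi_{j_t}^{\pi_{\mathcal F}}(p_t)\le\Big(\Phi_{j_t}^{(\pi_{\mathcal R}+\pi_{\mathcal F})/2}(p_t)\Big)^2\le1,$$

by the arithmetic–geometric mean inequality and Lemma 3. Hence $Z_{\mathcal R}Z_{\mathcal F}\le|\mathcal F|^2$ throughout the phase.

Before each played round, $Z_{\mathcal R}\ge e^{-50\ell}$, so $L(f^\star)\le52\ell$. After that round, $L(f^\star)\le53\ell$. By (5), every prefix of a level, including its prelude, costs at most $66u_k$. This bound does not require $f^\star$ to be regular.

*Levels with $K_k\ge K_T^\star$.* Here $f^\star$ stays in $\mathcal R$. So $e^{2L(f^\star)}\le|\mathcal F|^2$, and every prefix of the main phase costs at most $5u_k$. Every prefix of the level then costs at most $14u_k$. If the level is completed, its stopping test gives $L(f^\star)<-50\ell$. Its total cost is then at most

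$$(9+4-50)u_k\le-14u_{k+1}.$$

*Summation.* Let $k$ be the level that plays round $T$. If $K_T^\star<\infty$, let $k_*$ be the first level with $K_{k_*}\ge K_T^\star$. Since $K_T^\star\ge d$, we have $u_{k_*}\le2000K_T^\star\ell$.

The levels below $k_*$ cost at most $66u_{k_*}$ in total. The remaining levels cost at most $14u_{k_*}$ if $k=k_*$, and at most zero if $k>k_*$. Thus $R_T\le80u_{k_*}+2$, which is the first bound.

In every case $R_T\le132u_k+2$. If $k\ge1$, the preceding prelude was completed. Then $T\ge\ell/(d\lambda_{k-1}^2)$, so $u_k\le2\sqrt{dT\ell}$. If $k=0$, then $R_T\le\min\{T,Cd\ell\}\le\sqrt{CdT\ell}$. This is the second bound.

For known $K$, a single main phase does not use $\delta$. The argument above gives $R_T\le5000K\log(3|\mathcal F|/\delta)+2$ with probability at least $1-\delta$, for every $\delta$. Integrating the tail gives the bound in expectation. ∎

*Proof of Corollary 1.* Partition $[0,1]^b$ into $\lceil\beta T\rceil^b$ equal cubes. From each cube choose a parameter whose value of $\sup_cK(f_\theta(c))$ is at most twice the infimum over that cube. The representative of the cube containing $\theta^\star$ satisfies Assumption 1 for $T$ rounds. Apply Theorem 1 to the representatives. ∎

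## D Proof of Theorem 2

The hypotheses give $N\ge2^{72}$ and $d\le N^{1/8}$, so $\log|\mathcal F|\le2\log N$. All payoffs below are Bernoulli.

Each construction uses a fixed number of rounds. Afterwards the opponent samples from a minimax strategy. Since $By=v\mathbf 1$, the extra rounds add zero expected regret.

We use Section D.2 if $d\ge\max\{2048,\rho^{-1/2}\}$, and Section D.1 otherwise. In each case the term obtained is a constant fraction of the claimed sum.

### D.1 The term $\rho^{-1/2}\Delta^{-1}\log N$

**Two games.** Put $a=4\Delta$, $h=a/\sqrt\rho$, $\mu=a\rho/(1-\rho)$ and $x=(\rho,\frac{1-\rho}{d-1},\dots,\frac{1-\rho}{d-1})$. Let

$$B^0=(\tfrac12+a)\mathbf 1\mathbf 1^\top-a\operatorname{diag}(1/x_i).$$

This game has equilibrium $(x,x)$ and value $\frac12$. If column $j$ is deleted, row $j$ earns $\frac12+a$.

Let $B^1$ agree with $B^0$ on the entries with $i,j\ge2$. That block has value $\frac12-\mu$ under uniform play. Set $B^1_{11}=\frac12-\mu$, and set the other entries of the first row and column to $\frac12+2h$. Both players equalize by putting mass $\frac12$ on action 1 and spreading the rest uniformly. The value is $\frac12+h-\mu/2$.

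If column 1 is deleted from $B^1$, row 1 earns $\frac12+2h$. If a column $j\ge2$ is deleted, put mass $\frac12-\frac a{8h}$ on row 1 and the rest on row $j$. This earns at least $\frac12+h+a/4-\mu/2$ against every remaining column.

Both games are therefore regular with the required parameters. All their entries lie in $[\frac14,\frac34]$.

**The environment.** The contexts are $1,\dots,N$. Let $f_0\equiv B^0$. Let $f_k$ equal $B^1$ at context $k$ and $B^0$ elsewhere. Present the contexts in order, each for at most $m=\lfloor\log N/(600a^2)\rfloor\ge16$ rounds.

Call an announcement a *deviation* if $p_1>2\rho$. After a deviation, the opponent plays column 1 and the environment moves to the next context. In the other rounds, called *ordinary*, the opponent draws $j\sim x$.

In $B^0$, an ordinary round has zero expected regret, and a deviation has regret at least $a$.

In $B^1$, an ordinary round meets the first row or column with probability at most $3\rho$. Its expected payoff is thus at most $\frac12+6\rho h$. Since $\mu/2\le\rho h$, its expected regret is at least $h-7\rho h\ge h/2$. A deviation has regret at least $-2h$.

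The KL divergence between the observations of one ordinary round under $B^1$ and $B^0$ is at most

$$\tfrac{16}3\big\{2\rho^2(a/\rho)^2+3\rho(2h)^2\big\}\le75a^2.$$

**Testing.** Let $\alpha_k$ be the probability under $f_0$ of a deviation at context $k$. If $\sum_k\alpha_k\ge\sqrt N$, the expected regret under $f_0$ is at least

$$4\Delta\sqrt N\ge\tfrac34\rho^{-1/2}\Delta^{-1}\log N.$$

Here we used $N^{5/16}\ge\Delta^{-5/2}\ge\rho^{-1/2}\Delta^{-2}$ and $N^{3/16}\ge\frac3{16}\log N$.

Otherwise $\alpha_k\le N^{-1/2}$ for some $k$. Consider the transcript through context $k$, omitting the payoff of a deviation at that context. Its laws under $f_k$ and $f_0$ have divergence at most $75a^2m\le\frac18\log N$. By data processing, the probability $\alpha'$ of that deviation under $f_k$ satisfies

$$\alpha'\log\sqrt N\le\tfrac18\log N+\log2.$$

Hence $\alpha'\le\frac12$. Under $f_k$, the other contexts contribute nonnegative expected regret. Context $k$ contributes at least

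$$hm/4-2h\ge hm/8\ge c\rho^{-1/2}\Delta^{-1}\log N.$$

### D.2 The term $d\Delta^{-1}\log N$

**The games.** Put $\epsilon=6\Delta$. For each row $k$, define two games whose first columns are $\frac12\mathbf 1\pm\epsilon e_k$.

The game $B_k^+$ has first column $\frac12\mathbf 1+\epsilon e_k$. For each $i\ne k$ it also has the column

$$(\tfrac12+2\epsilon)\mathbf 1-(d-1)\epsilon e_i-2\epsilon e_k.$$

Mass $\frac12$ on row $k$ and on column 1, with the rest uniform, is an equalizing pair of value $\frac12+\epsilon/2$. Without column 1, uniform play on the rows $i\ne k$ earns $\frac12+\epsilon$. Without the column of $i$, the strategy $\frac23e_k+\frac13e_i$ earns $\frac12+2\epsilon/3$.

For $B_k^-$, let $x_k=\frac14$ and $x_i=\frac3{4(d-1)}$ for $i\ne k$. Take $\frac12\mathbf 1\mathbf 1^\top-\frac\epsilon4\operatorname{diag}(1/x_i)$ and move column $k$ to the front. Its value is $\frac12-\epsilon/4$, and its deletion gap is $\epsilon/4$.

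Both games have entries in $[0,1]$ and are regular with the required parameters.

**The environment.** The contexts $c_t$ are independent and uniform on $\{\pm\}^N$. For $(k,s)\in[d]\times[N]$, let $f_{k,s}(c)=B_k^{c(s)}$. Put $m=\lfloor\log N/(8\epsilon^2)\rfloor$ and $T_0=\lfloor dm/64\rfloor\ge32m$.

The opponent plays column 1 for $T_0$ rounds. The mean game value is $\frac12+\epsilon/8$. If $N_k$ counts the pulls of row $k$, then under $f_{k,s}$,

$$\mathbb ER_{T_0}\ge\epsilon T_0/8-\epsilon\,\mathbb EN_k.\tag{6}$$

**Testing.** Let $P_0$ be the law in which all payoffs are fair coins. Choose $k$ with $\mathbb E_0N_k\le T_0/d$. Then $P_0(N_k\ge m)\le1/64$.

Let $W_{s,t}$ be the product of $1+2\epsilon c_\tau(s)(2Y_\tau-1)$ over those of the first $m$ pulls of row $k$ that occur at times $\tau\le t$. This is the density with respect to $P_0$ of the model $f_{k,s}$, modified to use fair coins after $m$ such pulls. The modification does not change the probability of $\{N_k\ge m\}$. Also

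$$\mathbb E_0W_{s,t}^2\le(1+4\epsilon^2)^m\le\sqrt N.$$

The average $\bar W_t=N^{-1}\sum_sW_{s,t}$ is a $P_0$-martingale. The signs $c_t(s)$ are independent of each other and of the past, so

$$\mathbb E_0(\bar W_t-\bar W_{t-1})^2\le4\epsilon^2\,\mathbb E_0\Big(\frac1N\sum_sW_{s,t-1}c_t(s)\Big)^2\le\frac{4\epsilon^2}{\sqrt N}.$$

Thus $\operatorname{Var}_0\bar W_{T_0}\le d\log N/(128\sqrt N)\le2^{-12}$.

For uniform $s$, it follows that $P(N_k\ge m)\le1/64+1/64$. Hence $\mathbb EN_k\le m+T_0/32\le T_0/16$. By (6), some $s$ has expected regret at least $\epsilon T_0/16\ge cd\Delta^{-1}\log N$. ∎

## E Proof of Theorem 3

Discard every $f$ that violates the regularity or gap condition at some state. By Lemma 1(c), all remaining maximin probabilities are at least $\Delta$, and $d\le1/\Delta$. Put $V_f(s)=v(f(s))$, with $V_f=G$ at the end of an episode.

### E.1 Reduction to one Bayesian episode

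There are finitely many deterministic maps from observed histories to rows. Any mixture of them has an equivalent behavioral strategy, whose announcements are functions of the observed history. Against such a strategy, an informed opponent is a mixture of deterministic rules on observed histories. By the minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior over Markov games and such rules.

Fix a prior, and let $f$ denote the random function $Q^\star$. Conditioning on $f$ defines history-dependent kernels for the next column and the next state. These kernels do not depend on the learner's policy, and the column is independent of the simultaneous row. They satisfy

$$\mathbb E_f[V_f(s')\mid\text{history},i,j]=f(s)_{ij},\tag{7}$$

because every Markov game with $Q^\star=f$ does.

**Lemma 5.** *Let $\Lambda=C/\Delta^4$, with $C$ sufficiently large. Consider a history ending at a state $s$ with $h$ steps remaining, kernels satisfying (7), and any distribution $\pi$ on $f$. There is a policy for the rest of the episode such that*

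$$\mathbb E_\pi\big[-u_f+\tfrac12\Lambda^{-h}u_f^2\big]\le\Lambda^hI.$$

*Here $u_f=\mathbb E_f[G]-V_f(s)$, and $I$ is the mutual information between $f\sim\pi$ and the remaining trajectory.*

Apply the lemma at the start of every episode, with $\pi$ the posterior. The expected regret of the episode is then at most $\Lambda^H$ times its conditional mutual information. By the chain rule, these quantities sum to at most $\log|\mathcal F|$. This proves Theorem 3.

### E.2 Proof of Lemma 5

We use induction on $h$. For $h=0$, we have $u_f=0$. Let $h\ge1$ and $\gamma=\frac12\Lambda^{-(h-1)}$. Write $B_f=f(s)$ and $x_f=x_{B_f}$, and let $q_f$ be the law of the next column given $f$. Below, $C_1,C_2,\dots$ are universal constants that do not depend on $\Lambda$.

**The policy.** After $(i,j,s')$, follow the policy that the induction hypothesis gives for the distribution proportional to

$$\pi(f)\,x_{f,i}\,q_{f,j}\,P_f(s'\mid i,j).\tag{8}$$

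If these weights all vanish, continue arbitrarily. These continuations determine

$$(U_f)_{ij}=\mathbb E_f[G\mid i,j],\qquad D_f=U_f-B_f,\qquad w_f=U_fq_f.$$

On columns with $q_{f,j}=0$, set $U_f=B_f$.

Let $\bar x=\mathbb Ex_f$ and $\bar w=\mathbb Ew_f$, and let $i_*$ maximize $\bar w_i$. At $s$, play $p=\frac12(\bar x+e_{i_*})$. Then $p_i\ge\Delta/2$ for every $i$. Define the nonnegative quantities

$$a=\bar w_{i_*}-\bar x^\top\bar w,\qquad \sigma=\mathbb E\operatorname{sl}(B_f,q_f),\qquad \mathcal D=\mathbb E\sum_{i,j}x_{f,i}q_{f,j}(D_f)_{ij}^2,$$

$$X=\mathbb E\|x_f-\bar x\|_2^2,\qquad W=\mathbb E\|w_f-\bar w\|_2^2,\qquad \Omega=a+\sigma+\mathcal D+I.$$

**Information bounds.** For nonnegative weights $\nu_f$, total mass times mutual information equals $\min_Q\sum_f\nu_f\mathrm{KL}(P_f\|Q)$. This expression is monotone and homogeneous in $\nu$. The weights (8) are at most $2/\Delta$ times the actual probabilities, in which $p_i$ replaces $x_{f,i}$.

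By (7), $(D_f)_{ij}$ is the conditional mean of the next-step value of $u_f$. Sum the induction hypothesis with the weights (8), and apply Jensen's inequality and the chain rule. This gives

$$-\mathbb Ex_f^\top D_fq_f+\gamma\mathcal D\le2\Lambda^{h-1}I/\Delta.\tag{9}$$

Pinsker's inequality, applied to $G$ given $i$, gives $W\le I/\Delta$.

Let $f'$ be an independent copy of $f$. Let $\mathcal H_i=\sum(\sqrt{P_f}-\sqrt{P_{f'}})^2$ compare their laws of $(j,G)$ given $i$, and put $\mathcal H=\sum_i\mathcal H_i$. Squared Hellinger distance is at most KL divergence. The triangle inequality through the mixture law therefore gives $\mathbb E\sum_ip_i\mathcal H_i\le4I$. Hence $\mathbb E\mathcal H\le8I/\Delta$.

Put $m_j=\min\{q_{f,j},q_{f',j}\}$ and $t_j=(\sqrt{q_{f,j}}-\sqrt{q_{f',j}})^2$. Expanding the squares, and bounding total variation by Hellinger distance, gives

$$\mathcal H_i\ge\sum_jt_j+\sum_jm_j(U_f-U_{f'})_{ij}^2,\qquad q_{f',j}\le2m_j+2t_j.\tag{10}$$

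**The maximin strategies concentrate.** We claim that

$$X\le C_1\Omega/\Delta^3.\tag{11}$$

Call $f$ *bad* if $\operatorname{ex}(B_f,q_f)\ge\Delta/2$. We have

$$\operatorname{ex}(B_f,q_f)\le(\bar w_{i_*}-x_f^\top\bar w)+\operatorname{sl}(B_f,q_f)+2\|B_fq_f-\bar w\|_\infty.$$

The first two terms are nonnegative, with means $a$ and $\sigma$. Also $\mathbb E\|B_fq_f-\bar w\|_2^2\le2W+2\mathcal D/\Delta$. Markov's inequality gives

$$\pi(\text{bad})\le\frac{4(a+\sigma)}\Delta+\frac{128(I+\mathcal D)}{\Delta^3}\le\frac{128\,\Omega}{\Delta^3}.$$

If $f'$ is not bad, apply Lemma 2 with $B_0=B_{f'}$, $q=q_{f'}$ and $B=B_f$. To bound its right side, use (10) and $B_f-B_{f'}=(U_f-U_{f'})-D_f+D_{f'}$:

$$\mathbb E\sum_{i,j}x_{f,i}q_{f',j}(B_f-B_{f'})_{ij}^2\le8\,\mathbb E\mathcal H+12\mathcal D/\Delta,\qquad \mathbb E\operatorname{sl}(B_f,q_{f'})\le2\sigma+2\,\mathbb E\mathcal H.$$

Since $\|x_f-x_{f'}\|_2^2\le\chi^2(x_f\|x_{f'})$, these pairs contribute at most $192\,\Omega/\Delta^3$ to $\mathbb E\|x_f-x_{f'}\|_2^2=2X$. The pairs with $f'$ bad contribute at most $2\pi(\text{bad})$. This proves (11).

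**Closing the induction.** From $u_f=p^\top w_f-v(B_f)$ we obtain the identity

$$u_f=\frac a2+(\bar x-x_f)^\top\bar w+(p-x_f)^\top(w_f-\bar w)+\operatorname{sl}(B_f,q_f)+x_f^\top D_fq_f.$$

The second term has mean zero, and the third has mean at least $-\sqrt{XW}$. By (11) and $W\le I/\Delta$,

$$\sqrt{XW}\le\frac{\gamma\Omega}2+\frac{C_1I}{2\gamma\Delta^4}.$$

Combining this with (9) and $\gamma\le\frac12$ gives

$$\mathbb Eu_f\ge\frac{\gamma\Omega}2-\Big(1+\frac{2\Lambda^{h-1}}\Delta+\frac{C_1\Lambda^{h-1}}{\Delta^4}\Big)I.$$

Squaring the same identity gives

$$\mathbb Eu_f^2\le5(a+dX+2W+\sigma+\mathcal D)\le C_2\Omega/\Delta^4.$$

Take $\Lambda\ge\max\{C_1+3,\,2C_2\}/\Delta^4$. The last two displays then give $\mathbb E[-u_f+(\gamma/\Lambda)u_f^2]\le\Lambda^hI$, as required. ∎

## F Proof of Proposition 1

The actions are $a_h,b_h\in\{\pm1\}$, and the state is the list of past action pairs. For $\theta\in\{\pm1\}^H$, put $z=\sum_h\theta_h(a_h-b_h)/2$. Let the outcome have mean

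$$\frac12+\frac1{4H}\Big\{\sum_ha_hb_h+(z-H/8)_+\Big\}\in[0,1].$$

Let $\mathcal F$ consist of the corresponding functions $Q^\star$.

**Regularity and value.** Set $\phi_{H+1}(z)=(z-H/8)_+$, and let $\phi_h(z)$ be the value of the matrix

$$\big[ab+\phi_{h+1}\big(z+\theta_h(a-b)/2\big)\big]_{a,b}.$$

Up to an additive constant and the factor $1/(4H)$, these are the stage games. By induction, each $\phi_h$ is 1-Lipschitz. So the two diagonal entries are equal and exceed both off-diagonal entries by at least 1. Such a matrix is regular with deletion gap at least $1/2$. Every stage game therefore has gap at least $1/(8H)$.

Replacing $\phi_{H+1}$ by the smaller function $z-H/8$ can only lower the values. Each step then adds the value of $\begin{pmatrix}1&0\\-2&1\end{pmatrix}$ or its transpose, which is $1/4$. Hence $\phi_1(0)\ge H/8$, and $V^\star(s_1)\ge\frac12+\frac1{32}$.

**Regret.** Let $\theta$ be uniform, and let the opponent play uniformly. Then $\sum_ha_hb_h$ has mean zero.

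Couple the interaction with one in which the bonus $(z-H/8)_+$ is absent. The two agree until an episode has $z>H/8$. In the bonus-free interaction the trajectories are independent of $\theta$. By Hoeffding's inequality, each has $z>H/8$ with probability at most $e^{-H/128}$.

Over $T=\lfloor e^{H/128}/16\rfloor$ episodes, a bonus thus occurs with probability at most $1/16$. A bonus raises the mean outcome by at most $1/4$. Each episode therefore has expected regret at least $\frac1{32}-\frac1{64}=\frac1{64}$, and some $\theta$ attains the average. ∎
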